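\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defn}{Definition}
\newenvironment{proof}{\medskip{\noindent\bf Proof:}}{$\parallel$\medskip}
\newenvironment{rema}{\smallskip{\noindent\bf Remark:}}{$\parallel$\smallskip}

\newcommand{\lo}{\underline{\delta}}
\newcommand{\hi}{\overline{\delta}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Uniformly Shorter and Admissible Median Confidence Intervals in a Nonparametric Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be a random sample from an unknown continuous distribution with median $\Delta$. Pe\~na and Kim showed that, among confidence regions (CRs) for $\Delta$ that are equivariant under translations and increasing transformations, the randomized sign interval has the least expected length at every symmetric distribution. This paper removes both equivariance and symmetry from the comparison. We construct an explicit interval whose coverage is exactly $1-\alpha$ under every continuous distribution. Whenever the sign interval requires randomization, as it always does at the 90\%, 95\% and 99\% levels, the new interval has strictly smaller expected length at \emph{every} continuous distribution at which that of the sign interval is finite. The new interval is itself admissible among \emph{all} CRs, so no further uniform improvement is possible. We also determine exactly which bounded equivariant CRs are admissible among all CRs. In particular, the sign interval is admissible if and only if it attains the nominal level without randomization. The results hold at fixed sample sizes and extend to arbitrary quantiles.
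\end{abstract}

\section{Introduction and Motivation}
\label{sect-intro}

A confidence statement about a median can be made with almost no assumptions. The number of observations below the median of a continuous distribution is binomial, so an interval between two order statistics has a known coverage probability \cite{Tho36}. Randomizing between two such intervals produces the levels in between. This paper asks whether the same guarantee can be had from a region that is shorter on average under every distribution.

We work in the nonparametric measurement error model (NMEM) of Pe\~na and Kim \cite{PenKim19}. Here $X_i=\Delta+\epsilon_i$, $i=1,\ldots,n$, and the errors are independent with a common continuous distribution $F$ whose median is zero. Thus $\mathbf X=(X_1,\ldots,X_n)$ is a random sample from an arbitrary continuous distribution $G=F(\cdot-\Delta)$. We write $X_{(1)}\le\cdots\le X_{(n)}$ for the order statistics and $\nu$ for Lebesgue measure, and we put $b(k)=\binom nk2^{-n}$ and $\mathfrak B(k)=\sum_{j\le k}b(j)$. Throughout, $n\ge3$ and $2^{1-n}\le\alpha<1$. The lower bound on $\alpha$ says that $[X_{(1)},X_{(n)})$ has coverage at least $1-\alpha$.

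\begin{defn}
\label{defn-CR}
A region is a set $\Gamma\subset\Re$ that depends on $\mathbf X$ and on an independent randomizer, with $I\{\theta\in\Gamma\}$ jointly Borel in $\theta$, the data and the randomizer. It is a confidence region (CR) if $P_G\{\Delta\in\Gamma\}\ge1-\alpha$ for all continuous $G$. Its content is $\C[\Gamma;G]=E_G\,\nu(\Gamma)$.
\end{defn}

\begin{defn}
A CR $\Gamma$ dominates a CR $\Gamma'$ if $\C[\Gamma;G]\le\C[\Gamma';G]$ for all continuous $G$, with strict inequality for some $G$. A CR is admissible if no CR dominates it.
\end{defn}

\begin{rema}
A competitor in this definition may be conservative, may fail to be an interval, and need not be equivariant in any sense.
\end{rema}

To describe the results, take $\alpha\le1/2$. Define $r$ by $\mathfrak B(r-1)\le\alpha/2<\mathfrak B(r)$, and put
\begin{equation}
\label{sign constants}
s=n-r,\qquad \gamma=\frac{\mathfrak B(r)-\alpha/2}{b(r)}\in(0,1].
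\end{equation}
Then $1\le r<s\le n-1$. The randomized sign interval, called $\Gamma_{10}$ in \cite{PenKim19}, equals $[X_{(r)},X_{(s+1)})$ with probability $\gamma$ and $[X_{(r+1)},X_{(s)})$ otherwise. The level is called \emph{natural} if $\gamma=1$. This requires $\alpha$ to be a multiple of $2^{1-n}$, so it never happens for $\alpha=.10$, $.05$ or $.01$. Pe\~na and Kim \cite[Theorem 2]{PenKim19} found, for each $G$, the CR of least content among those equivariant under translations and increasing transformations. Their Theorem 3 shows that $\Gamma_{10}$ is this optimal CR for all symmetric $G$ at once.

The main contribution of the present paper is the following replacement for $\Gamma_{10}$. Let $J$ be the smallest element of a uniformly chosen $r$-subset of $\{r+1,\ldots,n\}$, let $K$ be the largest element of a uniformly chosen $r$-subset of $\{1,\ldots,s\}$, and let $U$ be uniform on $(0,1)$. These are independent of each other and of the data. Put
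\begin{equation}
\label{new interval}
\Gamma^\dagger=
\begin{cases}
[X_{(r)},X_{(s+1)}) & \text{if } U\le2\gamma-1,\\[2pt]
[X_{(r+1)},X_{(s)}) & \text{if } U>2\gamma,\\[2pt]
\Big[\min\big\{X_{(r+1)},\frac{X_{(r)}+X_{(J)}}2\big\},\
\max\big\{X_{(s)},\frac{X_{(K)}+X_{(s+1)}}2\big\}\Big) & \text{otherwise.}
\end{cases}
\end{equation}
We prove three facts about this interval.
\begin{itemize}
\item[(i)] Its coverage is exactly $1-\alpha$ for every continuous $G$.
\item[(ii)] If the level is not natural, then $\C[\Gamma^\dagger;G]<\C[\Gamma_{10};G]$ for every continuous $G$ for which the right side is finite. In fact, after averaging over the randomizers, $\Gamma^\dagger$ is strictly shorter on every sample without ties.
\item[(iii)] It is admissible. At a natural level it reduces to the classical sign interval, which is therefore admissible, so the exception in (ii) cannot be removed.
\end{itemize}

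Section \ref{sect-development} develops the construction for a general equivariant starting point and proves (i) and (ii). Section \ref{sect-admissibility} proves (iii), which takes most of the work. Section \ref{sect-equivariant} classifies the admissible equivariant CRs. It also shows that no data-adaptive CR can match the optimal content of \cite{PenKim19} at all $G$. Section \ref{sect-quantiles} treats other quantiles, Section \ref{sect-review} reviews related work, and Section \ref{sect-comparison} evaluates the gain under uniform sampling. Section \ref{sect-conclusion} concludes.

\section{Development of the Improved CRs}
\label{sect-development}

\subsection{Inclusion Functions and Equivariant CRs}

The \emph{inclusion function} $\varphi(\theta;\mathbf x)$ of a region $\Gamma$ is the probability that $\theta\in\Gamma$ when the data are $\mathbf x$, averaged over the $n!$ orderings of $\mathbf x$. As in \cite{Pra61}, Fubini's theorem gives
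\begin{equation}
\label{Pratt}
P_G\{\theta\in\Gamma\}=E_G\,\varphi(\theta;\mathbf X),\qquad
\C[\Gamma;G]=\int E_G\,\varphi(\theta;\mathbf X)\,d\theta .
\end{equation}
If $\Gamma$ is a CR, then
\begin{equation}
\label{validity}
E_G\,\varphi(\theta;\mathbf X)\ge1-\alpha\quad\text{whenever $G$ is continuous and $G(\theta)=1/2$}.
\end{equation}
This holds whichever convention is used for a non-unique median. Indeed, $\theta$ is the only median of $(1-\varepsilon)G+\varepsilon N(\theta,1)$, and this mixture tends to $G$ in total variation as $\varepsilon\downarrow0$.

Let $B(\theta)=\#\{i:X_i\le\theta\}$. By \cite[Lemma 1]{PenKim19}, the equivariant regions of that paper are the unions of the spacings $[X_{(k)},X_{(k+1)})$ over a set of indices $k$ chosen independently of the data. We use the word \emph{equivariant} for these regions. Write $\Gamma_\delta$ for such a region when index $k$ is used with probability $\delta_k$, so that its inclusion function is $\delta_{B(\theta)}$. It is a CR if and only if $\sum_k\delta_kb(k)\ge1-\alpha$. Since the support of $G$ is unknown, the spacings with $k=0$ and $k=n$ are half-lines. We consider only the \emph{bounded} case $\delta_0=\delta_n=0$, since otherwise the content is always infinite.

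\begin{defn}
A vector $\delta=(\delta_0,\ldots,\delta_n)\in[0,1]^{n+1}$ is a block vector with ends $r$ and $s$, where $1\le r<s\le n-1$, if
\[
\delta_k=1\ \ (r<k<s),\qquad \delta_k=0\ \ (k<r\text{ or }k>s),\qquad \sum_k\delta_kb(k)=1-\alpha .
\]
\end{defn}

The interval $\Gamma_{10}$ corresponds to the block vector given by (\ref{sign constants}) and $\delta_r=\delta_s=\gamma$. For the rest of this section and in Section \ref{sect-admissibility}, $\delta$ is an arbitrary block vector, and $s$ need not equal $n-r$.

\subsection{The Interpolated Intervals}

Put $\beta=b(r)\delta_r+b(s)\delta_s$. The points $(a,a')\in[0,1]^2$ with $b(r)a+b(s)a'=\beta$ form a segment. Its endpoints are $(\lo_r,\hi_s)$ and $(\hi_r,\lo_s)$, where
\[
\lo_r=\max\Big\{0,\frac{\beta-b(s)}{b(r)}\Big\},\qquad
\hi_r=\min\Big\{1,\frac{\beta}{b(r)}\Big\},
\]
and $\lo_s,\hi_s$ are obtained by interchanging $r$ and $s$. Note that
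\begin{equation}
\label{extreme}
(\lo_r=0\ \text{ or }\ \hi_s=1)\qquad\text{and}\qquad(\hi_r=1\ \text{ or }\ \lo_s=0).
\end{equation}
Choose $\lambda\in[0,1]$ with
\[
(\delta_r,\delta_s)=\lambda(\lo_r,\hi_s)+(1-\lambda)(\hi_r,\lo_s),
\]
taking $\lambda=0$ if the segment is a single point. Put $c(y,y')=(1-\lambda)y+\lambda y'$.

Let $J$ be the smallest element of a uniformly chosen $(n-s)$-subset of $\{r+1,\ldots,n\}$. Let $K$ be the largest element of a uniformly chosen $r$-subset of $\{1,\ldots,s\}$. Thus $J$ takes each of the values $r+1,\ldots,s+1$ with positive probability, and $K$ each of the values $r,\ldots,s$. With $U$ uniform on $(0,1)$, and $J,K,U,\mathbf X$ independent, define
\begin{align*}
L&=\begin{cases}
X_{(r)} & \text{if } U\le\lo_r,\\
\min\{X_{(r+1)},\,c(X_{(r)},X_{(J)})\} & \text{if } \lo_r<U\le\hi_r,\\
X_{(r+1)} & \text{if } U>\hi_r,
\end{cases}\\
R&=\begin{cases}
X_{(s+1)} & \text{if } U\le\lo_s,\\
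\max\{X_{(s)},\,c(X_{(K)},X_{(s+1)})\} & \text{if } \lo_s<U\le\hi_s,\\
X_{(s)} & \text{if } U>\hi_s,
\end{cases}
\end{align*}
and set $\Gamma_\delta^\dagger=[L,R)$. For the block vector of $\Gamma_{10}$ this is (\ref{new interval}). The interval commutes with changes of location and scale, and it is defined for samples with ties as well. Its inclusion function $\varphi^\dagger$ equals $1$ if $r<B(\theta)<s$ and equals $0$ if $B(\theta)<r$ or $B(\theta)>s$. In the remaining cases,
\begin{equation}
\label{phi dagger}
\varphi^\dagger(\theta;\mathbf x)=
\begin{cases}
\hi_r-(\hi_r-\lo_r)\,P\{\theta<c(x_{(r)},x_{(J)})\} & \text{if } B(\theta)=r,\\[2pt]
\lo_s+(\hi_s-\lo_s)\,P\{\theta<c(x_{(K)},x_{(s+1)})\} & \text{if } B(\theta)=s,
\end{cases}
\end{equation}
where the probabilities refer to $J$ and $K$.

\subsection{Coverage and Content}

\begin{theo}
\label{theo-domination}
Let $\delta$ be a block vector.
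\begin{itemize}
\item[(i)] If $G$ is any distribution, continuous or not, and $G(\theta)=1/2$, then $P_G\{\theta\in\Gamma_\delta^\dagger\}=1-\alpha$.
\item[(ii)] For every sample,
\begin{align}
E[\nu(\Gamma_\delta)&-\nu(\Gamma_\delta^\dagger)\mid\mathbf X]\nonumber\\
&=(\hi_r-\lo_r)\,E_J\min\{(1-\lambda)(X_{(r+1)}-X_{(r)}),\ \lambda(X_{(J)}-X_{(r+1)})\}\nonumber\\
&\quad+(\hi_s-\lo_s)\,E_K\min\{\lambda(X_{(s+1)}-X_{(s)}),\ (1-\lambda)(X_{(s)}-X_{(K)})\}.
\label{gain}
\end{align}
\item[(iii)] If $\delta_r$ and $\delta_s$ both lie in $(0,1)$, then (\ref{gain}) is positive on every sample without ties. Hence $\C[\Gamma_\delta^\dagger;G]<\C[\Gamma_\delta;G]$ for every continuous $G$ with $\C[\Gamma_\delta;G]<\infty$. If $\delta_r$ or $\delta_s$ lies in $\{0,1\}$, then $\Gamma_\delta^\dagger$ and $\Gamma_\delta$ have the same inclusion function.
\end{itemize}
\end{theo}

\begin{proof}
Let $G_-$ and $G_+$ be $G$ conditioned on $(-\infty,\theta]$ and on $(\theta,\infty)$. Let $Y$ be the maximum of $r$ draws from $G_-$ and $Y'$ the minimum of $n-s$ draws from $G_+$, all draws being independent. Given $B(\theta)=k$, the observations on the two sides of $\theta$ form independent random samples of sizes $k$ and $n-k$ from $G_-$ and $G_+$. If ties are broken by index, a uniformly chosen set of ranks selects a uniformly chosen subsample. Therefore both
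\[
(X_{(r)},X_{(J)})\ \text{given } B(\theta)=r
\qquad\text{and}\qquad
(X_{(K)},X_{(s+1)})\ \text{given } B(\theta)=s
\]
have the distribution of $(Y,Y')$. Put $\omega=P\{\theta<c(Y,Y')\}$. By (\ref{phi dagger}), the two cases contribute
\[
\omega\,[b(r)\lo_r+b(s)\hi_s]+(1-\omega)\,[b(r)\hi_r+b(s)\lo_s]=\beta
\]
to the coverage. The other cases contribute $\sum_{r<k<s}b(k)=1-\alpha-\beta$. This proves (i).

The two regions can differ only on the $r$th and $s$th spacings. Put $a=(1-\lambda)(X_{(r+1)}-X_{(r)})$ and $a'=\lambda(X_{(J)}-X_{(r+1)})$, so that $X_{(r+1)}-c(X_{(r)},X_{(J)})=a-a'$. Given $\mathbf X$, the mean lengths of $\Gamma_\delta$ and $\Gamma_\delta^\dagger$ within the $r$th spacing are, respectively,
\[
\lo_r(X_{(r+1)}-X_{(r)})+(\hi_r-\lo_r)\,a
\quad\text{and}\quad
\lo_r(X_{(r+1)}-X_{(r)})+(\hi_r-\lo_r)\,E_J(a-a')^+ .
\]
Since $a-(a-a')^+=\min\{a,a'\}$, their difference is the first term of (\ref{gain}). The $s$th spacing gives the second term in the same way, because $\delta_s=\lo_s+\lambda(\hi_s-\lo_s)$ and
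\[
c(X_{(K)},X_{(s+1)})-X_{(s)}=\lambda(X_{(s+1)}-X_{(s)})-(1-\lambda)(X_{(s)}-X_{(K)}).
\]

If $\delta_r,\delta_s\in(0,1)$, then $(\delta_r,\delta_s)$ is interior to a non-degenerate segment. Thus $0<\lambda<1$ and $\lo_r<\hi_r$. As $P\{J>r+1\}>0$, the first term of (\ref{gain}) is positive when there are no ties. If $\delta_r$ or $\delta_s$ is $0$ or $1$, then $(\delta_r,\delta_s)$ is an endpoint of the segment. Thus $\lambda\in\{0,1\}$, and the two lines of (\ref{phi dagger}) reduce to $\delta_r$ and $\delta_s$.
\end{proof}

\begin{rema}
The probability $\omega$ depends on $G$, and so do the two one-sided error probabilities of $\Gamma_\delta^\dagger$. Only their sum is distribution-free. An equivariant interval fixes each of them separately, which Definition \ref{defn-CR} does not require.
\end{rema}

\section{Admissibility of the Improved CRs}
\label{sect-admissibility}

\begin{theo}
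\label{theo-admissibility}
Let $\delta$ be a block vector, and let $\Gamma$ be any CR, with inclusion function $\varphi$. Suppose that $\C[\Gamma;G]\le\C[\Gamma_\delta^\dagger;G]$ for all continuous $G$ with compact support. Then, for every continuous $G$,
\[
\varphi(\theta;\mathbf x)=\varphi^\dagger(\theta;\mathbf x)\quad\text{for $(\nu\otimes G^n)$-almost all $(\theta,\mathbf x)$}.
\]
In particular, $\Gamma_\delta^\dagger$ is admissible.
\end{theo}

We first prove the analogous statement for finitely supported distributions, where coverage and content are polynomials in the probabilities of the atoms. On a smallest support where a competitor differs from $\varphi^\dagger$, it can only move inclusion probability around within the gaps between atoms. Inserting one more atom into a well-chosen gap reveals this move as a loss. A compactness argument then carries the result over to continuous distributions.

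\subsection{Three Lemmas on Polynomials}

In this subsection $n,r,s$ are any integers with $1\le r<s\le n-1$, and $h=s-r$. A \emph{form} is a real homogeneous polynomial, possibly zero. For $N\ge1$ variables $t=(t_1,\ldots,t_N)$ and $0\le j\le N$, put
\[
u_j=t_1+\cdots+t_j,\qquad v_j=t_{j+1}+\cdots+t_N .
\]
When $j$ is understood, $P^{[k]}$ denotes the part of $P$ that has degree $k$ in $t_1,\ldots,t_j$. Let $\K_j=\K_j(N;n,r,s)$ be the set of forms $P$ of degree $n$ with the following properties.
\begin{itemize}
\item[(K1)] $P$ is divisible by $t_1\cdots t_N$.
\item[(K2)] The coefficients of $P^{[k]}$ are nonpositive if $r<k<s$, and nonnegative if $k<r$ or $k>s$.
\item[(K3)] $P(t)\ge0$ for all $t\in(0,\infty)^N$ with $u_j=v_j$.
\end{itemize}
These properties are preserved under sums and under integration over a parameter. For $j=0$ and $j=N$, (K3) is vacuous and (K2) says that all coefficients are nonnegative.

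\begin{lemm}
\label{lemm-factor}
Let $1\le j\le N-1$ and $P\in\K_j$. Suppose that $P=P^{[r]}+P^{[s]}$ and that equality always holds in (K3). Then $P=(v_j^h-u_j^h)V$, where $V$ is divisible by $t_1\cdots t_N$ and each monomial of $V$ has degree $r$ in $t_1,\ldots,t_j$ and degree $n-s$ in $t_{j+1},\ldots,t_N$.
\end{lemm}

\begin{proof}
For positive $t$, the form $P$ vanishes at $(t_1/u_j,\ldots,t_j/u_j,t_{j+1}/v_j,\ldots,t_N/v_j)$. Clearing denominators gives $u_j^hP^{[r]}+v_j^hP^{[s]}=0$. The linear forms $u_j$ and $v_j$ are coprime, so $P^{[r]}=v_j^hV$ and $P^{[s]}=-u_j^hV$ for a polynomial $V$ with the stated degrees. Each $t_i$ divides both $P^{[r]}$ and $P^{[s]}$, and it does not divide both $u_j$ and $v_j$. Hence it divides $V$.
\end{proof}

\begin{lemm}
\label{lemm-rigid}
If $P_j\in\K_j$ for $0\le j\le N$ and $\sum_jP_j\le0$ on $(0,\infty)^N$, then every $P_j$ is zero.
\end{lemm}

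\begin{proof}
For $N=1$ all coefficients are nonnegative and the claim is clear. For $N\ge2$, consider the measure
\[
\mu(dt)=t_1^{\,n-s}\,t_N^{\,r}\prod_{i=1}^N t_i^{-1}e^{-t_i}\,dt_i
\]
on $(0,\infty)^N$. By (K1), every monomial that occurs is $\mu$-integrable. The integrals of $P_0$ and $P_N$ are nonnegative, and each vanishes only if the form is zero.

Fix $1\le j\le N-1$. Write $t=(u\xi_1,\ldots,u\xi_j,v\xi_{j+1},\ldots,v\xi_N)$, where $\xi$ is a positive vector whose first $j$ coordinates and last $N-j$ coordinates each sum to one. Integrating out $u$ and $v$ gives
\[
\int P_j^{[k]}\,d\mu=\rho(k)\int P_j^{[k]}\,d\mu_j,\qquad
\rho(k)=(n-s+k-1)!\,(n+r-k-1)!,
\]
where $\mu_j$ has the positive density $\xi_1^{n-s}\xi_N^r/(\xi_1\cdots\xi_N)$ on the product of the two simplices. We have $\rho(r)=\rho(s)$, and the ratio $\rho(k+1)/\rho(k)$ is strictly increasing. Hence $\rho(k)-\rho(r)$ is negative for $r<k<s$ and positive for $k<r$ and $k>s$. In the identity
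\begin{equation}
\label{Bayes}
\int P_j\,d\mu=\rho(r)\int P_j\,d\mu_j+\sum_{k\ne r,s}[\rho(k)-\rho(r)]\int P_j^{[k]}\,d\mu_j ,
\end{equation}
every term on the right is therefore nonnegative, by (K3) and (K2).

Since $\sum_jP_j\le0$, it follows that $\sum_jP_j$ is identically zero, that $P_0=P_N=0$, and that every term in (\ref{Bayes}) vanishes. Thus $P_j^{[k]}=0$ for $k\ne r,s$, and equality holds in (K3). Lemma \ref{lemm-factor} gives
\[
\sum_{j=1}^{N-1}(v_j^h-u_j^h)V_j=0,\qquad P_j=(v_j^h-u_j^h)V_j .
\]
A monomial of $V_j$ has all its exponents positive, and the first $j$ of them sum to $r$. So no monomial occurs in two different $V_j$. Order monomials lexicographically with $t_N>\cdots>t_1$. If $V_j\ne0$, the leading monomial of $P_j$ is $t_N^h$ times that of $V_j$. The nonzero $P_j$ thus have distinct leading monomials. As their sum is zero, there are none.
\end{proof}

The third lemma allows an extra term in the inequality, of which only a lowest-order part is known to be positive. Fix $l,l'\ge0$ with $l+l'<N$. Call the first $l$ variables \emph{left} variables and the last $l'$ variables \emph{right} variables. The \emph{type} of a monomial is the pair consisting of its degree in the left variables and its degree in the right variables. Types are ordered lexicographically.

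\begin{lemm}
\label{lemm-peel}
Let $D$ be a nonzero form of degree $n$, and let $(i,i')$ be the least type among its monomials. Suppose that $i<r$, that $i'<n-s$, and that the coefficients of $D$ of type $(i,i')$ are nonnegative. Then there are no $P_j\in\K_j$ such that $D+\sum_{j=0}^NP_j\le0$ on $(0,\infty)^N$.
\end{lemm}

\begin{proof}
Suppose that such $P_j$ exist. We show how to remove the left variables when $l\ge1$. Let $e$ be the least left degree of any monomial of $D,P_0,\ldots,P_N$, so that $e\le i<r$. For $\xi\in(0,\infty)^l$ and each of these forms $P$, put
\[
P^\xi(t_{l+1},\ldots,t_N)=\lim_{\varepsilon\downarrow0}\varepsilon^{-e}P(\varepsilon\xi,t_{l+1},\ldots,t_N).
\]
These are forms of degree $n-e$, and $D^\xi+\sum_jP_j^\xi\le0$ at positive arguments. Write $\K'_j=\K_j(N-l;n-e,r-e,s-e)$.

If $j\le l$, the monomials of $P_j$ that survive the limit have degree at most $e<r$ in $t_1,\ldots,t_j$. So $P_j^\xi$ has nonnegative coefficients, and $\sum_{j\le l}P_j^\xi\in\K'_0$. If $j>l$, then $P_j^\xi\in\K'_{j-l}$. Here (K1) and (K2) are immediate. For (K3), take positive numbers with $t_{l+1}+\cdots+t_j=t_{j+1}+\cdots+t_N$, and apply (K3) for $P_j$ at the point
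\[
\big(\varepsilon\xi,\ t_{l+1},\ldots,t_{N-1},\ t_N+\varepsilon(\xi_1+\cdots+\xi_l)\big).
\]
Then divide by $\varepsilon^e$ and let $\varepsilon\downarrow0$.

If $e<i$, then $D^\xi=0$, and Lemma \ref{lemm-rigid} gives $P_j^\xi=0$ for all $j$ and all $\xi$. This contradicts the definition of $e$. Hence $e=i$. Take $\xi=(1,\ldots,1)$. The least right degree in $D^\xi$ is $i'$, and the coefficients of that right degree are nonnegative. We are thus in the original situation with no left variables and with parameters $(n-i,r-i,s-i)$. The value of $n-s$ is unchanged.

Reversing the order of the variables maps $\K_j(N;n,r,s)$ onto $\K_{N-j}(N;n,n-s,n-r)$. Since $i'<n-s$, the same step therefore removes the right variables. We may now assume $l=l'=0$, in which case $D$ is nonzero with nonnegative coefficients. Then $\sum_jP_j\le-D<0$ on the positive orthant, contradicting Lemma \ref{lemm-rigid}.
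\end{proof}

\subsection{For Finitely Supported Distributions}

We return to the block vector $\delta$ with ends $r$ and $s$, and keep the notation $h=s-r$.

\begin{lemm}
\label{lemm-discrete}
Let $Z$ be a countable dense subset of $\Re$. Let $\psi:\Re\times Z^n\to[0,1]$ be measurable in $\theta$ and symmetric in $\mathbf x$. Suppose that, for every finite $S\subset Z$:
\begin{itemize}
\item[(a)] for almost all $\theta$, $E_G\,\psi(\theta;\mathbf X)\ge1-\alpha$ for every distribution $G$ on $S$ with $G(\theta)=1/2$;
\item[(b)] $\int E_G\,\psi(\theta;\mathbf X)\,d\theta\le\int E_G\,\varphi^\dagger(\theta;\mathbf X)\,d\theta$ for every distribution $G$ on $S$.
\end{itemize}
Then $\psi(\cdot;\mathbf x)=\varphi^\dagger(\cdot;\mathbf x)$ almost everywhere, for every $\mathbf x\in Z^n$.
\end{lemm}

\begin{proof}
Only countably many null sets of values of $\theta$ arise below, and we discard all of them together with $Z$. Put $d=\psi-\varphi^\dagger$. By (b), each $d(\cdot;\mathbf x)$ is integrable. Attach a variable $t_z$ to each $z\in Z$, and order the variables as the points are ordered. For finite $S\subset Z$ define
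\[
P_{\theta,S}=\sum_{\mathbf x\in S^n}d(\theta;\mathbf x)\,t_{x_1}\cdots t_{x_n},\qquad
H_{\theta,S}=\Big(\sum_{z\in S,\,z>\theta}t_z\Big)^h-\Big(\sum_{z\in S,\,z<\theta}t_z\Big)^h .
\]
Setting $t_w=0$ turns these into $P_{\theta,S\setminus\{w\}}$ and $H_{\theta,S\setminus\{w\}}$.

The \emph{gaps} of $S$ are the components of $\Re\setminus S$, numbered $0,\ldots,|S|$ from the left. For $\theta$ in gap $j$, the form $P_{\theta,S}$ satisfies (K2) for that $j$, because $0\le\psi\le1$. It satisfies (K3) by (a) and Theorem \ref{theo-domination}(i). By (b),
\begin{equation}
\label{dominated}
\int P_{\theta,S}(t)\,d\theta\le0\quad\text{for all positive } t .
\end{equation}
Suppose that the conclusion fails. Let $N$ be the least number of distinct coordinates of a point $\mathbf x$ for which $d(\cdot;\mathbf x)$ is not almost everywhere zero.

\medskip\noindent\emph{Step 1: supports with $N$ points.}
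Let $|S|=N$. By the choice of $N$, the form $P_{\theta,S}$ satisfies (K1). Its integral over gap $j$ therefore lies in $\K_j$. By (\ref{dominated}) and Lemma \ref{lemm-rigid}, each of these integrals is zero.

It follows that every coefficient whose sign is fixed by (K2) vanishes for almost all $\theta$ in the gap. In particular, $P_{\theta,S}=0$ on the two unbounded gaps. Likewise, $P_{\theta,S}(t)=0$ for almost all $\theta$ in gap $j$ at each positive rational $t$ with $u_j=v_j$, and so at all positive $t$ with $u_j=v_j$. Lemma \ref{lemm-factor} now gives
\begin{equation}
\label{factorization}
P_{\theta,S}=H_{\theta,S}\,V_{\theta,S},
\end{equation}
with $V_{\theta,S}=0$ on the unbounded gaps.

To index the coefficients, put $m=n-h$. A \emph{pattern} is a sequence $\pi=(\pi_1\le\cdots\le\pi_m)$ in $Z$ that has exactly $N$ distinct entries and satisfies $\pi_r<\pi_{r+1}$. Let $S_\pi$ be its set of entries, let $I_\pi=(\pi_r,\pi_{r+1})$, and let $t^\pi=t_{\pi_1}\cdots t_{\pi_m}$. By Lemma \ref{lemm-factor},
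\[
V_{\theta,S}=\sum_{\pi:\,S_\pi=S}g_\pi(\theta)\,t^\pi,\qquad g_\pi=0\ \text{outside } I_\pi .
\]
The interval $I_\pi$ is a gap of $S_\pi$. On a gap, $H_{\theta,S}$ is a fixed nonzero polynomial, so $V_{\theta,S}$ is a fixed linear function of $P_{\theta,S}$. Hence $g_\pi$ is bounded and measurable, and
\begin{equation}
\label{mean zero}
\int g_\pi(\theta)\,d\theta=0 .
\end{equation}
Put $A_\pi(z)=\int_{-\infty}^zg_\pi(\theta)\,d\theta$. Call $\pi$ \emph{active} if $g_\pi$ is not almost everywhere zero. By the choice of $N$, some pattern is active.

\medskip\noindent\emph{Step 2: choosing a gap.}
Among all active patterns, choose one for which the number of distinct values among $\pi_{r+1},\ldots,\pi_m$ is least, and call this number $N_+$. From now on, $S$ is the set of entries of the chosen pattern and $(y,y')$ is its interval $I_\pi$. Let $\Pi$ be the set of active patterns with $S_\pi=S$ and $I_\pi=(y,y')$.

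Take the $t_z$ with $z<y$ as left variables and the $t_z$ with $z>y'$ as right variables. Let $(i,i')$ be the least type of $t^\pi$ for $\pi\in\Pi$, and let $\Pi_0$ consist of the members of $\Pi$ that have this type. Since $\pi_r=y$ and $\pi_{r+1}=y'$, we have $i<r$ and $i'<m-r=n-s$.

Fix $\pi\in\Pi_0$ and $\theta\in(y,y')$. We claim that, in $P_{\theta,S}$,
\begin{equation}
\label{coefficients}
t^\pi t_{y'}^h\ \text{has coefficient } g_\pi(\theta),\qquad
t^\pi t_y^h\ \text{has coefficient } -g_\pi(\theta).
\end{equation}
Suppose that another pattern $\pi'$ contributes to the first coefficient in (\ref{factorization}). Then $\pi'$ arises from $\pi$ by replacing some entries greater than $y'$ with $y'$. Similarly, another pattern contributing to the second coefficient arises by replacing some entries less than $y$ with $y$. In either case its type is less than $(i,i')$, so it is not active. This proves (\ref{coefficients}).

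Let $\mathbf x'$ be the sample obtained by adding $h$ copies of $y'$ to $\pi$, and let $\mathbf x$ be obtained by adding $h$ copies of $y$. The coefficients in (\ref{coefficients}) are positive multiples of $d(\theta;\mathbf x')$ and $d(\theta;\mathbf x)$, respectively. Moreover,
\[
x'_{(r)}=y,\quad x'_{(r+1)}=\cdots=x'_{(s+1)}=y';\qquad
x_{(r)}=\cdots=x_{(s)}=y,\quad x_{(s+1)}=y' .
\]
So the values of $J$ and $K$ do not matter in (\ref{phi dagger}), and
\[
\big(\varphi^\dagger(\theta;\mathbf x'),\varphi^\dagger(\theta;\mathbf x)\big)=
\begin{cases}
(\lo_r,\hi_s) & \text{if } \theta<c(y,y'),\\
(\hi_r,\lo_s) & \text{if } \theta\ge c(y,y').
\end{cases}
\]
If $\theta<c(y,y')$, then (\ref{extreme}) shows that $d(\theta;\mathbf x')\ge0$ or $d(\theta;\mathbf x)\le0$. Either way $g_\pi(\theta)\ge0$. If $\theta\ge c(y,y')$, then (\ref{extreme}) shows in the same way that $g_\pi(\theta)\le0$.

Together with (\ref{mean zero}), this gives $A_\pi\ge0$ for every $\pi\in\Pi_0$. Each such $A_\pi$ is continuous, vanishes outside $(y,y')$, and is not identically zero. As $Z$ is dense, we can fix $z\in Z\cap(y,y')$ such that $A_\pi(z)>0$ for some $\pi\in\Pi_0$.

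\medskip\noindent\emph{Step 3: inserting the atom $z$.}
Let $T=S\cup\{z\}$, and define
\[
W_\theta=H_{\theta,T}\sum_{w\in T}V_{\theta,T\setminus\{w\}},\qquad
Q_\theta=P_{\theta,T}-W_\theta,\qquad D=\int W_\theta\,d\theta .
\]
Setting $t_w=0$ annihilates every term of the sum except the one indexed by $w$. By (\ref{factorization}), it therefore annihilates $Q_\theta$. So $Q_\theta$ satisfies (K1). For $\theta$ in gap $j$ of $T$, the form $W_\theta$ equals $W_\theta^{[r]}+W_\theta^{[s]}$ and vanishes where $u_j=v_j$. Hence $Q_\theta$ inherits (K2) and (K3) from $P_{\theta,T}$. The integral $Q_j$ of $Q_\theta$ over gap $j$ thus belongs to $\K_j(N+1;n,r,s)$, and (\ref{dominated}) reads
\begin{equation}
\label{contradiction}
D+\sum_jQ_j\le0\quad\text{on the positive orthant.}
\end{equation}

We now compute $D$. A pattern with $S_\pi=T\setminus\{w\}$ contributes $t^\pi\int g_\pi(\theta)H_{\theta,T}\,d\theta$. If $w\notin I_\pi$, then $H_{\theta,T}$ is constant on $I_\pi$, and the contribution is zero by (\ref{mean zero}). If $w\in I_\pi$, then on $I_\pi$ the form $H_{\theta,T}$ changes only at $w$. By (\ref{mean zero}) the contribution is then $A_\pi(w)\,t^\pi M_w$, where
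\[
M_w=(v+t_w)^h-v^h+(u+t_w)^h-u^h,
\]
and $u$ and $v$ are the sums of the variables attached to the points of $T$ below and above $w$. The form $M_w$ has nonnegative coefficients and contains the monomial $t_w^h$. There are three cases.
\begin{itemize}
\item If $w\ge y'$, the entries $\pi_{r+1},\ldots,\pi_m$ are points of $S$ greater than $y'$. They take fewer than $N_+$ distinct values, so $\pi$ is not active and contributes nothing.
\item If $w\le y$, the entries $\pi_1,\ldots,\pi_r$ are less than $y$. Every monomial contributed has left degree at least $r$, which exceeds $i$.
\item If $w=z$, the total contribution is $M_z\sum_{\pi\in\Pi}A_\pi(z)\,t^\pi$. Its monomials have type at least $(i,i')$, and those of type $(i,i')$ come only from $\Pi_0$. Their coefficients are nonnegative by Step 2. At least one is positive, by the choice of $z$ and because $t_z^h$ has type $(0,0)$.
\end{itemize}
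Thus $D$ satisfies the hypotheses of Lemma \ref{lemm-peel}, which rules out (\ref{contradiction}). This contradiction proves the lemma.
\end{proof}

\subsection{For General Continuous Distributions}

A CR is constrained only under continuous distributions, so its values on samples with ties are arbitrary. Lemma \ref{lemm-discrete} therefore cannot be applied to $\varphi$ directly. We prove Theorem \ref{theo-admissibility} by applying it to limits of local averages of $\varphi$.

\begin{proof}
Fix a continuous $G$. For an integer $\kappa\ge1$ and $z\in\Re$, consider the half-open dyadic interval of length $2^{-\kappa}$ that contains $z$. Let $G_{\kappa,z}$ be $G$ conditioned on this interval if the interval has positive probability, and the uniform distribution on it otherwise. Define
\[
\varphi_\kappa(\theta;\mathbf x)=\int\varphi(\theta;\mathbf x')\prod_{i=1}^nG_{\kappa,x_i}(dx'_i).
\]
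Fix $\mathbf x^0\in\Re^n$, and let $Z$ consist of the rationals and the coordinates of $\mathbf x^0$. The unit ball of $L^\infty(\Re)$ is weak-$*$ sequentially compact and $Z^n$ is countable. So every subsequence has a further subsequence along which $\varphi_\kappa(\cdot;\mathbf x)$ converges weak-$*$ to some $\psi(\cdot;\mathbf x)$, for all $\mathbf x\in Z^n$. We may take $\psi$ to be $[0,1]$-valued and symmetric in $\mathbf x$. We check that it satisfies the hypotheses of Lemma \ref{lemm-discrete}.

Let $G^t$ put mass $t_z$ on each point $z$ of a finite set $S\subset Z$, and let $G^t_\kappa=\sum_{z\in S}t_zG_{\kappa,z}$. The distribution $G^t_\kappa$ is continuous with compact support, and
\[
E_{G^t}\,\varphi_\kappa(\theta;\mathbf X)=E_{G^t_\kappa}\,\varphi(\theta;\mathbf X).
\]
Let $I$ be a compact interval inside a gap of $S$ on which $G^t(\theta)=1/2$. For large $\kappa$, also $G^t_\kappa(\theta)=1/2$ on $I$. By (\ref{validity}) and weak-$*$ convergence, $E_{G^t}\psi(\theta;\mathbf X)\ge1-\alpha$ almost everywhere on $I$. Applying this to rational $t$ and to countably many $I$, and then using continuity in $t$, gives (a).

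Moving each observation by at most $2^{-\kappa}$ moves $L$ and $R$ by at most $2^{-\kappa}$. Hence, for every bounded interval $I$,
\[
\int_IE_{G^t}\,\varphi_\kappa(\theta;\mathbf X)\,d\theta
\le\C[\Gamma;G^t_\kappa]\le\C[\Gamma_\delta^\dagger;G^t_\kappa]\le\C[\Gamma_\delta^\dagger;G^t]+2^{1-\kappa}.
\]
Passing to the limit and then letting $I$ increase to $\Re$ gives (b).

By Lemma \ref{lemm-discrete}, $\psi(\cdot;\mathbf x^0)=\varphi^\dagger(\cdot;\mathbf x^0)$ almost everywhere. The subsequence and the point $\mathbf x^0$ were arbitrary. Thus, for every $\mathbf x\in\Re^n$ and every bounded interval $I$,
\[
\int_I\varphi_\kappa(\theta;\mathbf x)\,d\theta\longrightarrow\int_I\varphi^\dagger(\theta;\mathbf x)\,d\theta .
\]
The left side is a version of the conditional expectation, under $G^n$, of $\int_I\varphi(\theta;\mathbf X)\,d\theta$ given the dyadic cube of side $2^{-\kappa}$ that contains $\mathbf X$. By the martingale convergence theorem, it also tends to $\int_I\varphi(\theta;\mathbf x)\,d\theta$ for $G^n$-almost all $\mathbf x$. Letting $I$ range over the intervals with rational endpoints shows that $\varphi=\varphi^\dagger$ almost everywhere with respect to $\nu\otimes G^n$. By (\ref{Pratt}), the two regions have the same content at every continuous $G$, so $\Gamma$ does not dominate $\Gamma_\delta^\dagger$.
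\end{proof}

\section{Admissibility of the Equivariant CRs}
\label{sect-equivariant}

\subsection{A Complete Classification}

\begin{theo}
\label{theo-classification}
Let $\Gamma_\delta$ be a bounded equivariant CR.
\begin{itemize}
\item[(i)] There is a block vector $\delta'$ such that the admissible interval $\Gamma_{\delta'}^\dagger$ satisfies $\C[\Gamma_{\delta'}^\dagger;G]\le\C[\Gamma_\delta;G]$ for all continuous $G$.
\item[(ii)] $\Gamma_\delta$ is admissible if and only if $\delta$ is a block vector with at most one entry in $(0,1)$.
\end{itemize}
\end{theo}

\begin{proof}
For block vectors, both statements follow from Theorems \ref{theo-domination} and \ref{theo-admissibility}. It remains to show that if $\delta$ is not a block vector, then $\Gamma_\delta$ is dominated by $\Gamma_{\delta'}$ for a block vector $\delta'$. Multiplying $\delta$ by a constant less than one multiplies the content by that constant. So we may assume $\sum_k\delta_kb(k)=1-\alpha$.

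For $b(0)\le\tau\le\alpha-b(n)$, put
\[
\delta^\tau_k=\frac{\nu\big([\mathfrak B(k-1),\mathfrak B(k)]\cap[\tau,\tau+1-\alpha]\big)}{b(k)} .
\]
This is a block vector. If it has only one nonzero entry, a neighboring index serves as the other end, which is possible because $n\ge3$. The sum $\sum_kk\delta^\tau_kb(k)$ is continuous in $\tau$. At the two extreme values of $\tau$ it is, respectively, the smallest and the largest value possible for a bounded equivariant region with coverage $1-\alpha$. So some $\delta'=\delta^\tau$, with ends $r$ and $s$, satisfies
\begin{equation}
\label{moments}
\sum_k(\delta_k-\delta'_k)b(k)=\sum_kk(\delta_k-\delta'_k)b(k)=0 .
\end{equation}

Suppose $0<G(\theta)<1$. The function $\chi(k)=2^nG(\theta)^k[1-G(\theta)]^{n-k}$ is convex, and strictly so unless $G(\theta)=1/2$. Let $\chi_0$ be the affine function that agrees with $\chi$ at $r$ and $s$. By (\ref{moments}),
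\[
P_G\{\theta\in\Gamma_\delta\}-P_G\{\theta\in\Gamma_{\delta'}\}
=\sum_k(\delta_k-\delta'_k)\,b(k)\,[\chi(k)-\chi_0(k)],
\]
and every term is nonnegative. If $G(\theta)\in\{0,1\}$, both probabilities are zero. Since $\delta\ne\delta'$, (\ref{moments}) forces the vectors to differ at some $k\notin\{r,s\}$. The sum is therefore positive when $G(\theta)\notin\{0,1/2,1\}$. Integrating over $\theta$ shows that $\Gamma_{\delta'}$ dominates $\Gamma_\delta$.
\end{proof}

\subsection{CRs Focused on Symmetric and Exponential Distributions}

\begin{coro}
\label{coro-sign}
Let $2^{1-n}\le\alpha\le1/2$. The interval $\Gamma_{10}$ is admissible if and only if the level is natural. At any other level, the admissible interval (\ref{new interval}) has strictly smaller content at every continuous $G$ with $\C[\Gamma_{10};G]<\infty$.
\end{coro}

\begin{proof}
Apply Theorems \ref{theo-domination} and \ref{theo-admissibility} with $\delta_r=\delta_s=\gamma\in(0,1]$.
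\end{proof}

The optimal equivariant CR for exponential distributions, called $\Gamma_{11}$ in \cite{PenKim19}, admits the indices $k$ in decreasing order of $\binom{n-1}k$. It therefore randomizes at a pair of indices $r$ and $s=n-1-r$. Whenever $1\le r<s$ and the randomization probability lies in $(0,1)$, Theorem \ref{theo-domination} improves it at every continuous distribution at which its content is finite, including the exponential ones. This covers both 95\% examples in Section 4 of that paper, where $(n,r,s)$ is $(10,1,8)$ and $(11,2,8)$.

\subsection{Data-Adaptive Methods}

The optimal equivariant CR depends on $G$. Pe\~na and Kim estimate it from the data, and their simulations show a loss of coverage. One might hope that a more careful adaptive method could keep the coverage and still do as well as the optimal equivariant CR at every $G$. This is impossible.

\begin{coro}
Let $\alpha>2^{1-n}$. For every CR $\Gamma$ there are a continuous $G$ with compact support and a bounded equivariant CR $\Gamma_\delta$ such that $\C[\Gamma;G]>\C[\Gamma_\delta;G]$.
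\end{coro}

\begin{proof}
Take the vectors $\delta^\tau$ from the proof of Theorem \ref{theo-classification}, with $\tau=b(0)$ and $\tau=\alpha-b(n)$. Each has at most one entry in $(0,1)$. They are different, since the first has $\delta_1>\delta_{n-1}$ and the second has $\delta_1<\delta_{n-1}$. Suppose that the assertion fails. By Theorems \ref{theo-domination}(iii) and \ref{theo-admissibility}, the inclusion function of $\Gamma$ then agrees almost everywhere, under uniform sampling, with the inclusion functions of both vectors. This is a contradiction.
\end{proof}

\section{CRs for General Quantiles}
\label{sect-quantiles}

Let $0<p<1$ and $q=1-p$. Let $\Delta$ now be the $p$th quantile of $G$, put $b(k)=\binom nkp^kq^{n-k}$, and assume $p^n+q^n\le\alpha<1$. Block vectors and the intervals $\Gamma_\delta^\dagger$ are defined as in Section \ref{sect-development} with this $b$.

\begin{theo}
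Theorems \ref{theo-domination}, \ref{theo-admissibility} and \ref{theo-classification} hold for the $p$th quantile, with $G(\theta)=p$ in place of $G(\theta)=1/2$.
\end{theo}

\begin{proof}
We list the changes. To obtain (\ref{validity}), mix with a normal distribution whose $p$th quantile is $\theta$. The proof of Theorem \ref{theo-domination} is unchanged. In Section \ref{sect-admissibility}, put
\[
u_j=(t_1+\cdots+t_j)/p,\qquad v_j=(t_{j+1}+\cdots+t_N)/q,
\]
and normalize the two sums in $H_{\theta,S}$ in the same way. Lemma \ref{lemm-factor} is unchanged.

In Lemma \ref{lemm-rigid}, replace the factor $t_1^{n-s}t_N^r$ in $\mu$ by $t_1^at_N^{a'}$ with $a,a'>0$, and let $\xi$ range over the set where $u_j=v_j=1$. Then
\[
\rho(k)=\int_0^\infty u^{a+k-1}e^{-pu}\,du\int_0^\infty v^{a'+n-k-1}e^{-qv}\,dv,
\qquad
\frac{\rho(k+1)}{\rho(k)}=\frac{q\,(a+k)}{p\,(a'+n-k-1)} .
\]
The ratio is strictly increasing in $k$. Its product over $r\le k<s$ tends to infinity as $a\to\infty$ and to zero as $a'\to\infty$. So $a$ and $a'$ can be chosen with $\rho(r)=\rho(s)$, and the rest of that proof applies.

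In Lemma \ref{lemm-peel}, the amount added to $t_N$ is multiplied by $q/p$, and reversing the variables interchanges $p$ and $q$. In Lemma \ref{lemm-discrete},
\[
M_w=(v+t_w/q)^h-v^h+(u+t_w/p)^h-u^h,
\]
with $u$ and $v$ the normalized sums. This form still has nonnegative coefficients and contains $t_w^h$. The passage to continuous distributions is unchanged. Finally, in Theorem \ref{theo-classification}, take $\chi(k)=[G(\theta)/p]^k[(1-G(\theta))/q]^{n-k}$.
\end{proof}

\section{Brief Review of Related Work}
\label{sect-review}

The order-statistic interval goes back to Thompson \cite{Tho36}. Zieli\'nski and Zieli\'nski \cite{ZieZie05} obtain exact levels for quantiles by randomizing among such intervals, so their procedures are equivariant in the present sense. Paul and Kuchibhotla \cite{PauKuc24} study the width of the sign interval under both regular and irregular behavior of $G$ at the median. In their Section 3 they quote the optimality result of \cite{PenKim19} without the equivariance restriction. Corollary \ref{coro-sign} shows that the restriction is needed. For $\alpha<2^{1-n}$, which we exclude, no bounded interval that commutes with translations is valid \cite{He26,Zin26}.

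Interpolation between adjacent order statistics is a familiar way to approach a prescribed level; see Hettmansperger and Sheather \cite{HetShe86} and Goldman and Kaplan \cite{GolKap17}. The coverage of those intervals is approximate. The closest precedent for (\ref{new interval}) known to us is the work of Guilbaud \cite{Gui79}. He showed that averaging the endpoints of two symmetric sign intervals gives coverage at least the average of their two coefficients. The use of midpoints of order statistics with a distribution-free guarantee is therefore not new. The averaged interval has the same content as a fair random choice between the two intervals, so its gain is in coverage. The random indices $J$ and $K$ are what make the coverage exact and the content strictly smaller.

In nonparametric point estimation, admissibility is often proved by stepwise Bayes arguments with improper Dirichlet priors on supports of increasing size; see Meeden, Ghosh and Vardeman \cite{MeeGhoVar85} and Brown \cite{Bro88}. The measure in Lemma \ref{lemm-rigid} and the choice of a smallest support in Lemma \ref{lemm-discrete} follow that method. Here the Bayes rule is not unique, and Lemma \ref{lemm-peel} together with the inserted atom resolves the remaining freedom. Lemma \ref{lemm-factor} is related to Hoeffding's description of unbiased estimators of zero under a linear constraint \cite{Hoe77}. Brown \cite{Bro88} and Yu \cite{Yu89} showed that, for estimating a distribution function, admissibility in the discrete model need not carry over to the continuous model. For expected length, the proof of Theorem \ref{theo-admissibility} supplies that step.

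\section{Comparison of Contents under Uniform Sampling}
\label{sect-comparison}

The gain (\ref{gain}) can be evaluated exactly when $G$ is uniform on $[0,1]$. The $n+1$ spacings are then independent standard exponential variables divided by their sum, and they are independent of that sum. The minimum of a standard exponential variable and an independent sum of $i$ others has mean $1-2^{-i}$.

Take $r$, $s$ and $\gamma<1$ as in (\ref{sign constants}). Then $\lambda=1/2$ and $\hi_r-\lo_r=\hi_s-\lo_s=2\min\{\gamma,1-\gamma\}$. Each of $J-r-1$ and $s-K$ equals $i$ with probability $\binom{s-1-i}{r-1}/\binom sr$. Since $\C[\Gamma_{10};G]=(s-r-1+2\gamma)/(n+1)$, we obtain
\begin{equation}
\label{uniform gain}
1-\frac{\C[\Gamma^\dagger;G]}{\C[\Gamma_{10};G]}
=\frac{2\min\{\gamma,1-\gamma\}}{s-r-1+2\gamma}
\left[1-\binom sr^{-1}\sum_{i=0}^{s-r}\binom{s-1-i}{r-1}2^{-i}\right].
\end{equation}
Table \ref{table-gain} lists some values. The bracket is at most $P\{J>r+1\}=(s-r)/s$, so (\ref{uniform gain}) is at most $1/s<2/n$. Under uniform sampling the improvement therefore matters mainly in small samples.

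\begin{table}[ht]
\caption{Reduction (\ref{uniform gain}) in content at the 95\% level under uniform sampling.}
\label{table-gain}
\begin{center}
\begin{tabular}{lccccccc}\hline
$n$ & 6 & 7 & 8 & 9 & 10 & 15 & 20\\ \hline
$r$ & 1 & 1 & 1 & 2 & 2 & 4 & 6\\
$\gamma$ & .900 & .686 & .325 & .922 & .676 & .822 & .884\\
Reduction (\%) & 2.6 & 7.9 & 8.2 & 1.4 & 5.8 & 2.1 & 1.0\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Concluding Remarks}
\label{sect-conclusion}

We have determined when a bounded equivariant CR for a median, or any other quantile, can be uniformly shortened without loss of validity. No improvement exists if it has exact level and consists of consecutive spacings with randomization at no more than one end. In every other case it is dominated by an explicit interval that has exact coverage and is admissible among all CRs. At the conventional levels, the optimal equivariant CR for symmetric distributions falls in the second case, and (\ref{new interval}) is an admissible replacement.

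Admissibility here refers to comparison over all continuous distributions. A region may still be shorter than $\Gamma^\dagger$ on a subclass if it is longer elsewhere. We have not settled whether, at a fixed sample size, $\Gamma^\dagger$ can be improved at all symmetric distributions simultaneously at the expense of some asymmetric ones.

\end{document}
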